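# Maximizing Self-Sustainability in Peer-to-Peer Swarms with Oblivious Block Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A swarm is self-sustaining when its peers hold every block of the file between them. Menasché et al. computed the probability of this event when blocks are downloaded in uniformly random order. We ask which download order makes it largest. We keep their infinite-server model, with Poisson arrivals and equal mean block download times, and consider all *oblivious* policies, under which each peer independently draws its order from a common distribution. For every file size and load, the unique optimum, up to relabeling the blocks, is to toss a fair coin and download the file forward or backward. The same policy minimizes, among oblivious policies, the fraction of time during which some peer needs the publisher. The mean population it needs for a given self-sustainability decreases with the number of blocks $B$, whereas under uniform selection it grows like $\log B$. The proof rests on a sharp converse to the union bound. For unequal mean download times, we show that a random cyclic order is optimal among oblivious policies up to an explicit factor.

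## 1. Introduction

Swarming systems such as BitTorrent [2] let a publisher shift the cost of distributing a file to its clients. For unpopular content, however, the few peers online may all lack the same block, and then only the publisher can supply it.

Menasché et al. [1] measure this dependence through *self-sustainability*, the steady-state probability that the peers hold the whole file. They compute it assuming that the blocks of each peer are uniformly distributed and independent across peers. Independence reflects an absence of coordination. Uniformity is a design choice, since peers can draw their download orders from any other distribution without exchanging a message. This raises a question: *how self-sustaining can a swarm be if its peers choose their download orders independently?*

Our main contribution is an exact answer in the model of [1] with equal mean block download times. Suppose that the file has $B\ge2$ blocks, that peers leave on completion, and that the mean population is $m$. Every distribution on the $B!$ orders yields a self-sustainability $A$ satisfying

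$$
1-A\;\ge\; e^{-m/2}\Big[1+B\big(e^{m/(2B)}-1\big)\Big].
$$

Equality holds if and only if the distribution gives probability $1/2$ to one order and $1/2$ to its reverse. We call this the *two-way* policy. For fixed $m$ and growing $B$, its self-sustainability increases to $1-(1+m/2)e^{-m/2}$, while that of uniform selection tends to zero.

The two-way policy is easy to evaluate. The difficulty is to rule out all other distributions, including those that replicate some blocks more than others. For this we prove a lower bound on the probability that some peer requests a block which no peer holds.

We describe the policies in §2 and the model in §3. The optimality theorem is in §4. In §5 we analyze file size and unequal download times, and §6 gives numerical values. Limitations and related work are covered in §7 and §8, and §9 concludes. The longer proofs are in the appendices.

## 2. Block Selection Primer

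A file is divided into blocks $1,\dots,B$, with $B\ge2$. A peer downloads them one at a time and can upload those it has completed. BitTorrent peers favor the blocks that are rarest among their neighbors [2, 3], which requires knowing what the neighbors hold. We study policies that use no such information.

**Definition 2.1.** An *oblivious policy* is a probability distribution on the orders of the $B$ blocks. Each peer draws an order from it, independently of the other peers and of all arrival and download times, and follows that order.

Three oblivious policies appear below.

- The **uniform** policy gives all orders the same probability. It produces the block allocation assumed in [1].
- The **cyclic** policy starts at a uniformly chosen block $x$ and continues with $x+1,x+2,\dots$ modulo $B$.
- A **two-way** policy uses a fixed order and its reverse, each with probability $1/2$. We label the blocks so that these orders are $1,\dots,B$ and $B,\dots,1$.

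## 3. Model

The model has two layers. The upper layer (§3.1) describes the population and is that of [1]. The lower layer (§3.2) describes the blocks held by that population under an arbitrary oblivious policy. Table 1 collects the notation.

| Symbol | Meaning |
|---|---|
| $\lambda$, $1/\mu$ | peer arrival rate, mean block download time |
| $\rho=\lambda/\mu$ | load per stage |
| $m=B\rho$ | coverage (mean number of peers) |
| $S_i$, $Y_i$ | blocks held by peer $i$, block it requests |
| $p_{xy}$ | probability that block $x$ precedes block $y$ |
| $A$, $D$ | self-sustainability, publisher activity |
| $A_n$, $D_n$ | the same, conditioned on $n$ peers |

*Table 1: Notation.*

### 3.1. User Dynamics

Peers arrive as a Poisson process of rate $\lambda>0$ and pass through $B$ infinite-server queues in series. A peer in stage $h$, $0\le h\le B-1$, holds $h$ blocks, and it stays there for a time with mean $1/\mu$. A publisher is always online, so download times do not depend on what the peers hold. Peers leave when they finish. Unequal means are treated in §5.3 and lingering seeds in §7.

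In steady state, the stage populations are independent Poisson variables with mean $\rho$ [1, §3.1]. Hence the number of peers is Poisson with mean $m$. Given that there are $n$ peers, listed in random order, their stages are independent and uniform on $\{0,\dots,B-1\}$.

### 3.2. Block Allocation for a Given Population

If peer $i$ is in stage $h$, then $S_i$ consists of the first $h$ blocks of its order, and its *request* $Y_i$ is the next block. Given $n$, the pairs $(S_i,Y_i)$ are independent and identically distributed.

Whatever the order, a uniform stage produces a uniform request. So $Y_i$ is uniform on the blocks and independent of the order of peer $i$. It follows that $P(x\in S_i\mid Y_i=y)=p_{xy}$, where

$$
p_{xx}=0,\qquad p_{xy}+p_{yx}=1\quad(x\ne y). \tag{1}
$$

### 3.3. Self-Sustainability and Publisher Activity

A block is *unavailable* if no peer holds it. A peer is *stranded* if its request is unavailable, in which case the publisher must serve it.

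**Definition 3.1.** The *self-sustainability* $A$ is the steady-state probability that no block is unavailable. The *publisher activity* $D$ is the steady-state probability that some peer is stranded.

Conditioning on the population gives

$$
A=\sum_{n\ge0}A_n\,\frac{e^{-m}m^n}{n!},\qquad D=\sum_{n\ge0}D_n\,\frac{e^{-m}m^n}{n!}, \tag{2}
$$

with $A_0=D_0=0$. Clearly $D_n\le1-A_n$.

## 4. An Optimal Oblivious Policy

We first evaluate the two-way policy and then prove a matching bound. Let

$$
f_n=B\Big(\frac{B+1}{2B}\Big)^n-\frac{B-1}{2^n}.
$$

**Lemma 4.1.** *Under the two-way policy, $1-A_n=f_n$ for all $n\ge0$.*

*Proof.* Each peer lacks an interval of blocks, so the unavailable blocks form an interval. The indicator that this interval is nonempty equals its number of blocks minus its number of adjacent pairs.

A forward peer lacks block $x$ with probability $x/B$, and a backward peer with probability $(B-x+1)/B$. The average is $(B+1)/(2B)$. The probabilities of lacking both $x$ and $x+1$ are $x/B$ and $(B-x)/B$, with average $1/2$. Taking expectations over $n$ independent peers gives $f_n$. ∎

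For the bound, we condition on the requests. The next lemma allows a target set $W$ of blocks, which is needed in §5.3.

**Lemma 4.2 (Converse to the union bound).** *Let the numbers $p_{xy}\in[0,1]$ satisfy (1). Fix $n\ge1$ and blocks $y_1,\dots,y_n$. Let $S_1,\dots,S_n$ be independent random sets of blocks with $P(x\in S_j)=p_{xy_j}$. Put*

$$
n_x=|\{j:y_j=x\}|,\qquad v_x=\prod_{j=1}^n(1-p_{xy_j}).
$$

*Then, for every set $W$ of blocks,*

$$
P\Big(y_i\in W\setminus\bigcup_jS_j\ \text{ for some } i\Big)\;\ge\;\sum_{x\in W}v_x\Big(1-2^{-n_x}+\frac{n_x}{n}\,2^{-n_x}\Big). \tag{3}
$$

Here $v_x$ is the probability that $x$ is unavailable. If the requests are distinct, (3) says that the probability of some peer being stranded is at least $(n+1)/(2n)$ times the expected number of stranded peers.

The proof is in Appendix A. It reduces each set $S_j$ to a single uniform threshold and calls a peer *strong* if its threshold is below $1/2$. By (1), two strong peers with different requests cannot both be stranded, which yields the term $1-2^{-n_x}$. The last term comes from a measure-preserving exchange of thresholds along chains of peers.

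**Theorem 4.1 (Optimal policy).** *Let $B\ge2$ and $\rho>0$. Every oblivious policy satisfies*

$$
1-A_n\;\ge\;D_n\;\ge\;f_n\qquad(n\ge1), \tag{4}
$$

*and consequently*

$$
A\le A^\star:=1-Be^{-\rho(B-1)/2}+(B-1)e^{-\rho B/2},\qquad D\ge1-A^\star-e^{-m}. \tag{5}
$$

*Two-way policies attain equality throughout (4) and (5). No other oblivious policy has $A=A^\star$.*

*Proof.* Apply Lemma 4.2 conditionally on the requests, with $W$ the whole file. To average over the requests, define

$$
s_x=\frac1B\Big(\frac12+\sum_{y\ne x}(1-p_{xy})\Big).
$$

The requests are independent and uniform, so

$$
E\big[v_xz^{n_x}\big]=\Big(s_x+\frac{z-1/2}{B}\Big)^n .
$$

Evaluating this at $z=1$ and $z=1/2$, and differentiating at $z=1/2$, gives

$$
E[v_x]=\Big(s_x+\frac1{2B}\Big)^n,\qquad E[v_x2^{-n_x}]=s_x^n,\qquad E[v_xn_x2^{-n_x}]=\frac{n\,s_x^{n-1}}{2B}.
$$

Therefore

$$
D_n\ge\sum_xg(s_x),\qquad\text{where}\quad g(s)=\Big(s+\frac1{2B}\Big)^n-s^n+\frac{s^{n-1}}{2B}.
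$$

The polynomial $g$ has nonnegative coefficients, so it is convex on $[0,\infty)$. By (1), the average of the $s_x$ is $1/2$. Jensen's inequality gives $D_n\ge Bg(1/2)=f_n$, which proves (4).

Substituting (4) into (2), and using $f_0=1$, gives (5). Lemma 4.1 forces equality throughout for two-way policies. Uniqueness is proved in Appendix B. ∎

## 5. Model Analysis

### 5.1. Minimum Coverage for a Given Self-Sustainability

For $0<\alpha<1$, let $m^\star(B,\alpha)$ be the least coverage at which some oblivious policy has $A\ge\alpha$.

**Theorem 5.1 (Minimum coverage).** *The coverage $m^\star(B,\alpha)$ is the unique positive solution of*

$$
e^{-m/2}\Big[1+B\big(e^{m/(2B)}-1\big)\Big]=1-\alpha. \tag{6}
$$

*It decreases strictly with $B$ and converges to the positive solution of $(1+m/2)e^{-m/2}=1-\alpha$.*

*Proof.* The left side of (6) equals $1-A^\star$. Its derivative in $m$ is $\frac{B-1}{2}e^{-m/2}(1-e^{m/(2B)})<0$, and it goes from $1$ to $0$. The first claim follows from Theorem 4.1. The others hold because

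$$
B\big(e^{m/(2B)}-1\big)=\sum_{k\ge1}\frac{(m/2)^k}{k!\,B^{k-1}}
$$

decreases strictly to $m/2$ as $B$ grows, and $(1+m/2)e^{-m/2}$ is continuous and strictly decreasing in $m$. ∎

### 5.2. The Impact of File Size under Uniform Selection

Under uniform selection the required coverage is unbounded. Let $\Phi$ be the standard normal distribution function.

**Theorem 5.2 (Cost of uniform selection).** *Under the uniform policy, as $B\to\infty$, we have $A\to0$ for every fixed $m$. For fixed $\alpha\in(0,1)$, the least coverage with $A\ge\alpha$ is*

$$
\log B+\big(\Phi^{-1}(\alpha)+o(1)\big)\sqrt{2\log B}.
$$

The proof, in Appendix C, interprets a closed form from [1] probabilistically. The first-moment estimate in [1, §5.2] gives the sufficient coverage $\frac{2B}{B-1}\log\frac{B}{1-\alpha}$. For fixed $\alpha$, that is asymptotically twice what the uniform policy needs.

### 5.3. Heterogeneous Download Times

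Suppose now that the mean download time depends on the stage, so that stage $h$ has load $\rho_h>0$. Put

$$
m=\sum_{h=0}^{B-1}\rho_h,\qquad\bar\rho=\frac mB,\qquad\rho_{\min}=\min_h\rho_h,\qquad r=\frac1B\sum_{h=0}^{B-1}h\rho_h .
$$

Thus $r$ is the mean number of replicas per block. We do not determine the exact optimum in this setting, but Lemma 4.2 locates it within an explicit factor.

**Theorem 5.3 (Heterogeneous download times).** *Every oblivious policy satisfies*

$$
1-A-e^{-m}\;\ge\;D\;\ge\;\big(1-e^{-\rho_{\min}/2}\big)Be^{-r}, \tag{7}
$$

*and the cyclic policy satisfies*

$$
1-A-e^{-m}\;=\;D\;\le\;\big(1-e^{-\bar\rho}\big)Be^{-r}. \tag{8}
$$

*Hence, under the cyclic policy, both $1-A$ and $D$ are within a factor $2\bar\rho/\rho_{\min}$ of their minima over oblivious policies.*

The proof is in Appendix D.

## 6. Evaluation

Table 2 evaluates the closed forms. No simulation is involved. Besides $m^\star$, it shows the mean number $T=\sum_{n\ge0}(1-A_n)$ of peers that must be sampled, one at a time, until they hold the whole file. By Theorem 4.1, the two-way policy minimizes $T$ among oblivious policies. Summing $f_n$, and using Appendix C for the uniform policy, gives

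$$
T_{\text{two-way}}=4+\frac2{B-1},\qquad T_{\text{uniform}}=1+(B+1)\Big(\prod_{k=1}^B\frac{k}{k-1/B}-1\Big). \tag{9}
$$

| $B$ | $m^\star(B,0.9)$ | $m^\star(B,0.999)$ | $T_{\text{two-way}}$ | $T_{\text{uniform}}$ |
|---|---|---|---|---|
| 10 | 8.2 | 19.5 | 4.22 | 4.86 |
| 100 | 7.8 | 18.6 | 4.02 | 6.39 |
| 1,000 | 7.8 | 18.5 | 4.00 | 8.52 |
| 10,000 | 7.8 | 18.5 | 4.00 | 10.79 |

*Table 2: Minimum coverage, and mean number of peers needed to assemble the file (rounded).*

The two policies are close for small files. At 1,000 blocks, uniform selection needs on average more than twice as many peers to assemble the file.

## 7. Discussion

**Obliviousness.** Theorem 4.1 does not cover rarest first or other policies that observe the swarm. It gives the level that such a policy must exceed for its information to have improved self-sustainability.

**Publisher traffic.** Under both the uniform and the two-way policy, each block is unavailable with probability $e^{-\rho(B-1)/2}$. The two-way policy gains by making blocks unavailable at the same times, and it does not reduce the mean number of stranded peers. The upper bound on $D$ in (8) also holds for the uniform policy, so with equal means its publisher activity is at most twice the optimum. The large difference is in the chance that the peers hold a complete copy at the moment the publisher is lost.

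**Nested holdings.** It matters that the holdings arise from download orders. For $B=3$, give $\{1\}$ to every peer in stage 1 and $\{2,3\}$ to every peer in stage 2. Then $A=(1-e^{-\rho})^2$, which exceeds $A^\star$ by $e^{-\rho}(1-e^{-\rho/2})^2$. No download order produces this allocation. So (5) cannot be derived from independence and the sizes of the sets alone.

**Seeds.** Suppose that peers linger after completion for a mean time $1/\gamma$. The number of seeds is then an independent Poisson variable with mean $\lambda/\gamma$ [1]. Under every oblivious policy, $1-A$ and $D$ are multiplied by $e^{-\lambda/\gamma}$, so the optimal policy is unchanged.

**Download rates.** We take download times to be unaffected by the policy. In a deployed system, the order may affect reciprocation, since of two peers moving in the same direction only one can serve the other. The model does not capture this effect.

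## 8. Related Work

### Availability and Block Selection in Swarms

The model and the self-sustainability metric are due to Menasché et al. [1], following work on availability and bundling [4]. Legout et al. [3] study rarest first experimentally, and Parvez et al. [5] compare it with in-order retrieval for streaming. Zhu and Hajek [6] show that, in their model, the stability conditions are the same across a broad class of block selection policies. To our knowledge, self-sustainability has not previously been optimized over download orders.

### Coupon Collection with Group Drawings

Our lower layer is a coupon collector who draws a set at each step. Falgas-Ravry, Larsson and Markström [7] study general set distributions and show that structure can speed up coverage. For sets of one fixed size, Berend and Sher [8] prove Schilling's conjecture that the uniform distribution is suboptimal outside the extreme sizes.

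The closest extremal results are those of Zderzhikov and Shabanov [9]. They characterize the optimal distributions when the size of the drawn set, or of its complement, divides the number of coupons or equals two. Our sets take every size from $0$ to $B-1$ and must be prefixes of a random order, so those results do not apply. Like their Lemma 4.2, our proof bounds failure by a sum of one-block terms and then uses convexity. Their first-moment argument, applied here, gives only $1-A_n\ge((B+1)/(2B))^n$. This falls short of (4) by a factor tending to $n+1$ as $B\to\infty$.

The upper bound (8) is a discrete form of the classical count of gaps between random arcs on a circle [10].

### Scheduling without Communication

Working from opposite ends is an established idea. Al-Jaroodi and Mohamed [11] use it to let two servers send one file without coordinating. Malewicz, Russell and Shvartsman [12] construct task orders that limit duplicated work among disconnected processors. Fraigniaud, Korman and Rodeh [13] analyze search by agents that use independent randomness and do not communicate. Our contribution is the proof that the two-way rule is optimal for any number of peers when orders are drawn independently from a common distribution.

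## 9. Conclusion

With equal mean block download times, one coin toss per peer gives the highest self-sustainability of any oblivious policy. It also removes the logarithmic growth in required population that uniform selection incurs. We leave open the exact optimum for stage-dependent download times, and the corresponding problem when every block must have several replicas.

## Appendix A. Proof of Lemma 4.2

In this appendix, peer $i$ is called stranded if $y_i\in W$ and no set contains $y_i$.

**Step 1: Reduction to thresholds.** Fix $j$ and condition on the sets other than $S_j$. Let $Q$ be the set of requested blocks in $W$ that they all miss. No peer is stranded exactly when $Q\subseteq S_j$. This has probability at most $\min_{x\in Q}p_{xy_j}$, where an empty minimum is $1$.

The bound is attained, for every $Q$, by the set $\{x:u_j<p_{xy_j}\}$ with $u_j$ an independent uniform variable on $[0,1]$. Replacing $S_j$ by this set preserves the hypotheses and cannot increase the left side of (3). We make the replacement for each $j$ in turn.

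The sample space is now the cube of vectors $u=(u_1,\dots,u_n)$. We discard the null set on which some coordinate equals $1/2$, $1$ or one of the $p_{xy}$. By (1), what remains is invariant under permuting coordinates and under replacing a coordinate $t$ by $1-t$.

Put $a_{ij}=p_{y_iy_j}$. Say that $j$ *serves* $i$ if $u_j<a_{ij}$, that is, if $j$ holds the request of $i$. By (1), $a_{ij}=0$ when $y_i=y_j$, and $a_{ij}+a_{ji}=1$ otherwise. Call $j$ *strong* if $u_j<1/2$.

Let $G$ be the event that some strong peer is stranded. Let $H$ be the event that some peer is stranded but no strong peer is. The left side of (3) is $P(G)+P(H)$.

**Step 2: The event $G$.** For $x\in W$, let $G_x$ be the event that $x$ is unavailable and is requested by a strong peer. The first condition involves only the coordinates with $y_j\ne x$, and the second only those with $y_j=x$. Hence $P(G_x)=v_x(1-2^{-n_x})$.

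If $i$ and $j$ are strong and have different requests, then one of $a_{ij},a_{ji}$ is at least $1/2$, so one of the two peers serves the other. The events $G_x$ are therefore disjoint, and

$$
P(G)=\sum_{x\in W}v_x(1-2^{-n_x}).
$$

It remains to prove that

$$
nP(H)\ge\sum_{x\in W}n_xv_x2^{-n_x}. \tag{10}
$$

**Step 3: Chains.** A sequence $c=(i_0,\dots,i_k)$ of distinct peers is a *chain at $u$* if:

- **(C1)** $i_0$ is stranded, and no strong peer requests $y_{i_0}$;
- **(C2)** for $1\le l\le k$, peer $i_l$ is served by $i_{l-1}$ and by no other peer;
- **(C3)** $a_{i_li_k}<1/2$ for $0\le l<k$.

Let $\mathcal C_k$ be the set of pairs $(u,c)$ in which $c$ is a chain at $u$ with $k+1$ members. Write $|\cdot|$ for Lebesgue measure in $u$ times counting measure in $c$. The independence used in Step 2 shows that $|\mathcal C_0|$ is the right side of (10). Also $\mathcal C_n$ is empty, since there are only $n$ peers.

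By (C1), a chain exists only when $u\in G\cup H$. Split $\mathcal C_k$ accordingly into $\mathcal C_k^G$ and $\mathcal C_k^H$.

At a given $u$, a chain is determined by its last member: pass repeatedly to the unique server until a peer with no server is reached. So there are at most $n$ chains at $u$, counting all lengths, and

$$
\sum_{k=0}^{n-1}|\mathcal C_k^H|\le nP(H). \tag{11}
$$

Step 4 shows that

$$
|\mathcal C_k^G|\le|\mathcal C_{k+1}|\qquad(0\le k\le n-1). \tag{12}
$$

Then $|\mathcal C_k|-|\mathcal C_{k+1}|\le|\mathcal C_k^H|$. Summing over $k$ and applying (11) gives (10).

**Step 4: Extending a chain.** Let $(u,c)\in\mathcal C_k^G$. Write $i=i_k$, and let $j$ be the strong stranded peer of smallest index.

The request $y_j$ differs from $y_{i_0}$ by (C1). It also differs from $y_{i_1},\dots,y_{i_k}$, because these blocks are available by (C2). In particular, $j$ is not in $c$, and $a_{ij}+a_{ji}=1$.

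By (C1) and (C2), every server of a member of $c$ lies in $\{i_0,\dots,i_{k-1}\}$. Thus neither $i$ nor $j$ serves a member of $c$. For $j$, which is strong, this means that

$$
a_{i_lj}<u_j<\tfrac12\qquad(0\le l\le k). \tag{13}
$$

Taking $l=k$ gives $\frac12<1-u_j<a_{ji}$. Since $j$ is stranded, we also have $u_i>a_{ji}$. Define $u'$ by

$$
u'_i=1-u_j,\qquad u'_j=u_i,
$$

leaving the other coordinates unchanged. Then

$$
\tfrac12<u'_i<a_{ji}<u'_j. \tag{14}
$$

We claim that $c'=(i_0,\dots,i_k,j)$ is a chain at $u'$.

- At $u'$, peer $i$ serves no member of $c$, by (C3), (14) and $a_{ii}=0$. Neither does $j$, by (13) and (14). So every member of $c$ has the same servers at $u'$ as at $u$.
- Neither $i$ nor $j$ is strong at $u'$. Together with the previous point, this gives (C1).
- By (14), $i$ now serves $j$. No other peer does, since $a_{jj}=0$ and the remaining coordinates are unchanged. Together with the first point, this gives (C2).
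- Condition (C3) for $c'$ is contained in (13).

Partition $\mathcal C_k^G$ according to the sequence $c'$. On each part, $u\mapsto u'$ is the restriction of one fixed isometry of the cube, so it is injective and preserves measure. Different parts have disjoint images in $\mathcal C_{k+1}$, because their sequences $c'$ differ. This proves (12), and with it the lemma. ∎

## Appendix B. Uniqueness in Theorem 4.1

Suppose that $A=A^\star$. All weights in (2) are positive, so (4) gives $1-A_2=D_2=f_2$.

Two peers are both unstranded exactly when each holds the request of the other. Hence

$$
\frac1{B^2}\sum_{x\ne y}p_{xy}(1-p_{xy})=1-D_2=1-f_2=\frac{B-1}{4B}.
$$

Each summand is at most $1/4$, so $p_{xy}=1/2$ for all $x\ne y$. This settles the case $B=2$. Moreover, $A_2=1-D_2$ means that two peers that hold each other's requests almost surely hold the whole file.

Let $B\ge3$ and fix three blocks $x,y,z$. Write $xyz$ for the event that they appear in this relative order. Then

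$$
P(xyz)-P(zyx)=p_{xy}+p_{yz}-1=0.
$$

So every pattern on three blocks is as likely as its reverse.

Suppose that two of the three blocks, say $x$ and $y$, each lie in the middle with positive probability. Then both $xyz$ and $yxz$ have positive probability. Consider a peer with pattern $xyz$ that requests $y$, and a peer with pattern $yxz$ that requests $x$. This pair has positive probability, since requests are independent of orders. Each peer holds the request of the other, but neither holds $z$, a contradiction.

Thus every triple has the same middle block in all orders of positive probability. Label the blocks so that one such order is $1,\dots,B$. In any other, each block $x$ with $1<x<B$ lies between $x-1$ and $x+1$, so the position of $x$ is monotone in $x$. The only possible orders are therefore $1,\dots,B$ and its reverse. Since $p_{12}=1/2$, they are equally likely. ∎

## Appendix C. Proof of Theorem 5.2 and Derivation of (9)

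We use the following result of [1, §5.1]. If $n\ge1$ peers independently hold uniformly chosen sets whose sizes are uniform on $\{0,\dots,B\}$, then they hold the whole file with probability

$$
\sum_{l=0}^B\binom Bl(-1)^l(l+1)^{-n}.
$$

Let $\Gamma_n$ be a sum of $n$ independent unit exponentials, and let $M_B$ be the maximum of $B$ further ones. Since $E[e^{-l\Gamma_n}]=(l+1)^{-n}$, the sum equals $E[(1-e^{-\Gamma_n})^B]=P(M_B\le\Gamma_n)$.

The file can be incomplete only if no set has size $B$. That event has probability $(1+1/B)^{-n}$, and conditioning on it gives our model. Hence, under the uniform policy,

$$
1-A_n=(1+1/B)^n\,P(\Gamma_n<M_B). \tag{15}
$$

This also holds for $n=0$, with $\Gamma_0=0$. Substituting into (2) gives

$$
1-A=e^{\rho}\,P(Z<M_B),
$$

where $Z$ is independent of $M_B$ and is the sum of a Poisson number, with mean $m+\rho$, of unit exponentials. It has mean $m+\rho$ and variance $2(m+\rho)$. Also $M_B-\log B$ is bounded in probability.

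For fixed $m$, we have $\rho\to0$ and $Z$ is bounded in probability, so $A\to0$. For $m=\log B+z\sqrt{2\log B}$ with $z$ fixed, again $\rho\to0$, and the central limit theorem for $Z$ gives $A\to\Phi(z)$. Adding peers cannot remove blocks, so $A$ is nondecreasing in $m$. Theorem 5.2 follows. ∎

For (9), summing the gamma densities gives

$$
\sum_{n\ge1}(1+1/B)^nP(\Gamma_n<t)=\int_0^t(1+1/B)e^{s/B}\,ds=(B+1)\big(e^{t/B}-1\big).
$$

By (15), $T_{\text{uniform}}=1+(B+1)(E[e^{M_B/B}]-1)$. The variable $M_B$ is distributed as a sum of independent exponentials with rates $1,\dots,B$, which yields the product in (9).

## Appendix D. Proof of Theorem 5.3

The file is incomplete if the swarm is empty or if some peer is stranded. These events are disjoint, so $1-A\ge e^{-m}+D$.

**Lower bound.** Split the peers into two independent Poisson populations, with loads $\rho_{\min}$ and $\rho_h-\rho_{\min}$ in stage $h$. Condition on the second population, and let $W$ be the set of blocks that none of its peers holds.

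The first population has equal stage loads, so §3.2 applies to it. Apply Lemma 4.2 given its requests, drop the last term in (3), and take expectations:

$$
D\ge\sum_xP(x\in W)\,E\big[v_x(1-2^{-n_x})\big].
$$

An empty first population contributes zero to the right side. The $n_x$ are independent Poisson variables with mean $\rho_{\min}$, and $v_x$ depends only on the $n_y$ with $y\ne x$. Since $E[2^{-n_x}]=e^{-\rho_{\min}/2}$, we obtain

$$
D\ge\big(1-e^{-\rho_{\min}/2}\big)\sum_xP(x\text{ is unavailable}).
$$

The number of replicas of $x$ is Poisson with some mean $r_x$, and $\sum_xr_x=Br$. By convexity, $\sum_xe^{-r_x}\ge Be^{-r}$. This proves (7).

**Upper bound.** Under the cyclic policy, as under the uniform policy, each block is equally likely to occupy each position. The numbers of peers requesting and holding a block $x$ are then Poisson with means $\bar\rho$ and $r$. They are independent, because no peer does both. A union bound over $x$ gives the inequality in (8).

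For the equality in (8), suppose that the swarm is nonempty and the file is incomplete. If no block is available, every peer is stranded. Otherwise some available block $x-1$ is followed cyclically by an unavailable block $x$. A peer that holds $x-1$ then requests $x$ and is stranded.

Finally, $(1-e^{-t})/t$ is decreasing, so the right side of (8) is at most $2\bar\rho/\rho_{\min}$ times that of (7). This factor exceeds one, so it remains valid when $e^{-m}$ is added to both bounds. ∎
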